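# Exact Approximation and Width-Independent Acceleration by Learning the Proximal Average

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of nonsmooth penalties can be replaced by their proximal average, at a price governed by their Lipschitz constants. We show that this price can be avoided when the penalties depend only on the magnitudes of the coordinates, as overlapping group norms and packing constraints do. Suitable coordinatewise weights make the proximal average *exact* at the solution, and these weights can be learned during the run. With one gradient and one diagonally scaled proximal map per penalty in each step, the resulting algorithm has error $\tilde O(LR^2/n^2+\Lambda/n)$ after $n$ steps. For norms, $\Lambda$ is the value of the penalty at the solution. No Lipschitz assumption is made, the number of penalties enters only logarithmically, and the rate is optimal up to logarithms. As a special case, packing and covering linear programs of any width are solved to relative accuracy $\delta$ in $\tilde O(1/\delta)$ parallel steps of nearly linear work. The best earlier bound known to us is $\tilde O(1/\delta^2)$.

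## 1 Introduction

An approximation is usually chosen before the computation starts. It must then be accurate wherever the solution might lie, and the algorithm pays for regions that it never visits. If we instead have a family of approximations, each accurate in a different place, we may hope to find the right member and the solution together. The difficulty is to make this search no more expensive than the optimization.

We study this question for a smooth loss plus a sum of nonsmooth penalties. Yu [1] proposed to average the proximal maps of the penalties inside the accelerated proximal gradient method. This amounts to replacing their sum by the proximal average [2]. The method improves on smoothing [3] by a constant factor, but both bounds depend on the global Lipschitz constants of the penalties. In structured sparsity these constants count every group, although few groups are active at the solution. For constraints they are infinite. Yu closed by asking in what sense an approximation can be optimal.

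Our starting point is that the weights of a proximal average may differ from coordinate to coordinate. When the penalties ignore signs, their subgradients cannot cancel, and a proper choice of weights removes the approximation error altogether. We learn these weights with an exponential update. Its regret is controlled by the variance of the proximal outputs, and the same variance appears with a negative sign in the analysis of the proximal step. One pays for the other, so learning costs only logarithmic factors.

Section 2 states the problem and the algorithm. Section 3 develops the tools, and Section 4 gives the convergence theorem and a matching lower bound. Earlier work is compared in Section 5, Section 6 treats linear programs, and Section 7 concludes.

## 2 Problem Formulation

Consider

$$\min_{x\in\mathbb R^d}F(x)=\ell(x)+\bar f(x),\qquad \bar f=\sum_{k=1}^K f_k. \tag{1}$$

The loss $\ell$ is convex, and its gradient is $L$-Lipschitz in the Euclidean norm, with $L>0$. Regularization constants are absorbed into the $f_k$. We assume that a minimizer $x^*$ exists and put

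$$F^*=F(x^*),\qquad R=\|x^*\|,\qquad \Lambda=-\langle\nabla\ell(x^*),x^*\rangle .$$

**Assumption 1.** *Each $f_k:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is closed, proper, convex and* absolute*, meaning that $f_k(x)=f_k(|x|)$.*

Suppose $f_k$ depends only on the coordinates in $S_k$, so that it is also a function on $\mathbb R^{S_k}$. We assume that each coordinate lies in at least one and at most $\Delta$ of these sets. One can always take $S_k=\{1,\dots,d\}$ and $\Delta=K$.

Operations on vectors are coordinatewise. In coordinate $i$, sums and minima of vectors over $k$ involve only those $k$ with $i\in S_k$.

**Assumption 2.** *For each $k$ and each positive vector $h$, we can evaluate*

$$\mathsf P^h_{f_k}(z)=\operatorname*{argmin}_{p\in\mathbb R^{S_k}}\ f_k(p)+\tfrac12\sum_{i\in S_k}h_i(p_i-z_i)^2 .$$

This asks for more than [1], where $h$ is constant across coordinates. In both examples below it requires solving one scalar equation.

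If each $f_k$ is $M_k$-Lipschitz and $M=\sum_kM_k$, the methods of [1, 3], suitably tuned, have error

$$O\big(LR^2/n^2+MR/n\big) \tag{2}$$

after $n$ steps. Our goal is to replace $MR$ by $\Lambda$.

The algorithm takes a tolerance $\epsilon>0$, a positive integer $J$, and a power of two $n$. Put

$$\lambda=3+\ln\Delta,\qquad \kappa=100\lambda,\qquad Q=\kappa(J+2),\qquad \Gamma_t=t(t+1)/2 .$$

It runs in epochs. An epoch of length $N$ receives an estimate $\hat g$ of $\nabla\ell(x^*)$ and defines, in each coordinate,

$$b=\kappa N|\hat g|,\qquad c=\kappa^2L,\qquad e(a)=ba+ca^2 .$$

Let $a_0>0$ solve $e(a_0)=\epsilon/d$. The *scale* and the *inverse step size* at level $j=0,1,2,\dots$ are

$$a(j)=2^ja_0,\qquad H(j)=\frac b{a(j)}+c\,\big(1+(J-j)_+\big). \tag{3}$$

**Algorithm 1:** Epoch$(N,\hat g)$.

1. Initialize $x_0=\bar x_0=0$, $\ j_0=0$, $\ U_{k,0}=0$, $\ V_0=0$.
2. **for** $t=1,\dots,N$ **do**
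3. $\quad g_t=\nabla\ell\big((\Gamma_{t-1}\bar x_{t-1}+t\,x_{t-1})/\Gamma_t\big)$.
4. $\quad j_t=\min\{j\ge j_{t-1}:\ |x_{t-1}-t\,g_t/H(j)|\le a(j)\}$.
5. $\quad a_t=a(j_t)$, $\ H_t=H(j_t)$, $\ z_t=x_{t-1}-t\,g_t/H_t$.
6. $\quad q_t=z_t$ in the coordinates where $j_t=j_{t-1}$, and $q_t=0$ elsewhere.
7. $\quad \pi_{k,t}\propto\exp\Big(-U_{k,t-1}\big/\big(t\sqrt{a_t^2+V_{t-1}}\big)\Big)$, normalized so that $\sum_k\pi_{k,t}=1$.
8. $\quad p_{k,t}=\mathsf P_{f_k}^{\pi_{k,t}H_t/t}(q_t)$, $\ \bar p_t=\sum_k\pi_{k,t}\,p_{k,t}$, $\ x_t=\bar p_t+z_t-q_t$.
9. $\quad U_{k,t}=U_{k,t-1}+t|p_{k,t}|$, $\ V_t=V_{t-1}+\sum_k\pi_{k,t}(p_{k,t}-\bar p_t)^2$.
10. $\quad\bar x_t=(\Gamma_{t-1}\bar x_{t-1}+t\,x_t)/\Gamma_t$.
11. **return** $\hat x_N$, where $\hat x_T=\operatorname{sign}(\bar x_T)\min\{|\bar x_T|,\ \min_kU_{k,T}/\Gamma_T\}$.

**Algorithm 2:** Learned proximal average.

1. Initialize $\hat x=0$.
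2. **for** $N=1,2,4,\dots,n$ **do** $\hat x\leftarrow$ Epoch$(N,\nabla\ell(\hat x))$.
3. **return** $\hat x$.

Line 4 is well defined because $H(j)\ge c>0$. We say that a coordinate *grows* at time $t$ if $j_t>j_{t-1}$. It then takes a plain gradient step. At all other times it takes a gradient step followed by an average of proximal maps, as in [1]. Line 7 shifts weight toward the penalties that have shrunk the coordinate most.

**Example 1** (Overlapping group lasso). Let $f_k(x)=\gamma\|x_{S_k}\|$ with $\gamma>0$. The proximal map is zero if $\|(hz)_{S_k}\|\le\gamma$. Otherwise it is given by

$$p_i=\frac{h_iz_ir}{h_ir+\gamma},\qquad\text{where $r>0$ solves}\quad\sum_{i\in S_k}\Big(\frac{h_iz_i}{h_ir+\gamma}\Big)^2=1 .$$

Here $MR=\gamma KR$. If only $s$ groups are active at $x^*$, then $\Lambda=\bar f(x^*)\le\gamma\sqrt{s\Delta}\,R$.

**Example 2** (Packing constraints). Let $f_k$ be the indicator of $\{x:\sum_{i\in S_k}A_{ki}|x_i|\le1\}$, with $A_{ki}>0$ on $S_k$. Then

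$$p_i=\operatorname{sign}(z_i)\,(|z_i|-\theta A_{ki}/h_i)_+,$$

where $\theta\ge0$ is the least number that makes $p$ feasible. It is found by sorting. Here $M=\infty$, so (2) gives no information.

## 3 Technical Tools

We begin with some standard facts. (Proof in Appendix A)

**Proposition 1.** *Let $f$ be closed, proper, convex and absolute.*

i) *If $|x|\le|x'|$, then $f(x)\le f(x')$.*

ii) *If $y\in\partial f(x)$, then $y_ix_i\ge0$ for every $i$.*

iii) *The $i$-th coordinate of $\mathsf P_f^h(z)$ lies between $0$ and $z_i$.*

Since $-\nabla\ell(x^*)\in\partial\bar f(x^*)$, part ii) and the convexity of $\ell$ give

$$\Lambda=\langle|\nabla\ell(x^*)|,|x^*|\rangle\le\ell(0)-\ell(x^*). \tag{4}$$

For Lipschitz penalties we also have $\Lambda\le MR$. For seminorms, homogeneity gives $\Lambda=\bar f(x^*)$.

**Definition 1.** *Given $h>0$ and weight vectors $\pi_k\ge0$ with $\sum_k\pi_k=1$, the coordinatewise proximal average is*

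$$\mathsf A^h_\pi(x)=\inf\Big\{\sum_k\Big[f_k(p_k)+\tfrac12\sum_{i\in S_k}h_i\pi_{ki}(p_{ki}-x_i)^2\Big]:\ \sum_k\pi_kp_k=x\Big\}.$$

When $h=1/\mu$ and $\pi_k=\alpha_k$ in all coordinates, this is the proximal average [2] of the functions $f_k/\alpha_k$. (Proof of the next result in Appendix A)

**Proposition 2.** *If all weights are positive, then $\mathsf P^h_{\mathsf A^h_\pi}=\sum_k\pi_k\mathsf P_{f_k}^{\pi_kh}$. If the $f_k$ are finite-valued and satisfy Assumption 1, then for every $h$ and $x$,*

$$\max_\pi\ \mathsf A_\pi^h(x)=\bar f(x). \tag{5}$$

In [1] the approximation is made accurate by shortening the step. Identity (5) shows that changing the weights can do this at any step size. The identity explains the algorithm, but the convergence proof does not use it. That proof rests on two estimates, each concerning a single coordinate in a single epoch. Write

$$\sigma_T=\sqrt{a_T^2+V_T},\qquad s_t=x_t-x_{t-1},\qquad \zeta_{k,t}=\frac{\pi_{k,t}H_t}{t}\,(q_t-p_{k,t}).$$

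By the optimality condition of the proximal map, the vector $\zeta_{k,t}$ belongs to $\partial f_k(p_{k,t})$.

The first estimate bounds the shrinkage in line 11. (Proof in Appendix B)

**Proposition 3.** *In every coordinate and for every $1\le T\le N$,*

$$\Gamma_T\,|\bar x_T-\hat x_T|\le\lambda T\sigma_T .$$

The second shows that a large $\sigma_T$ is always accompanied by extra progress. (Proof in Appendix C)

**Proposition 4.** *In every coordinate with $j_{T-1}\le J$, and for every $u\in\mathbb R$,*

$$\sum_{t=1}^T\Big[t\,g_t(x_t-u)+t\sum_k\zeta_{k,t}(p_{k,t}-u)+Ls_t^2\Big]\le192\,e\big((J+2)|u|\big)+\frac{\epsilon}{24d}-\frac{e(\sigma_T)}{48}.$$

The step sizes (3) are designed so that the last term covers the cost of the shrinkage.

## 4 Theoretical Justification

Combining the two estimates gives our main result. Below, $C$ denotes a sufficiently large absolute constant. (Proof in Appendix D)

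**Theorem 1.** *Under Assumptions 1 and 2, let*

$$J\ge C\log\Big(d\,\lambda\,n\,\big(2+(\Lambda+LR^2)/\epsilon\big)\Big). \tag{6}$$

*Algorithm 2 takes fewer than $2n$ steps, and its output satisfies*

$$F(\hat x)-F^*\le C\Big(\frac{Q\,\Lambda}{n}+\frac{Q^2LR^2}{n^2}\Big)+\frac{2\epsilon}{n^2},\qquad Q=O\big(J\log(2\Delta)\big).$$

*In particular, accuracy $\epsilon$ is reached in $\tilde O\big(1+\sqrt{LR^2/\epsilon}+\Lambda/\epsilon\big)$ steps.*

The guarantee concerns the original objective, so constraints encoded in the $f_k$ hold exactly. Only a crude bound on $\Lambda+LR^2$ is needed to choose $J$. For a nonnegative loss with norm penalties we have $\Lambda\le F^*$. Splitting then costs a *relative* error of $\tilde O(1/n)$, however many penalties there are and however they are weighted.

The term $LR^2/n^2$ is unavoidable already when $\bar f=0$ [4]. The other term is unavoidable too. Call a method an *$n$-round method* if it knows $\ell$ and, in each of $n$ rounds, requests one proximal map of every penalty together with the penalty's value there. Its requests and its output may depend arbitrarily on earlier rounds and on random bits. (Proof in Appendix E)

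**Theorem 2.** *For every $n$ there are a dimension $d$, a linear loss, and a random triple of finite-valued absolute convex penalties with $\Lambda\le4$, on which every $n$-round method has error at least $1/(8(n+1))$ with probability at least $1/2$.*

The loss in Theorem 2 is linear, so rescaling $x$ and $F$ fits the example to any prescribed bounds on $L$, $R$ and $\Lambda$. Hence Theorem 1 is optimal in high dimension up to logarithmic factors.

## 5 Discussions

The closest earlier work is [1], from which we take the idea of averaging proximal maps inside an accelerated method. Accelerated primal–dual methods [5] also attain a bound of the form (2). For general Lipschitz penalties, the lower bounds of Arjevani and Shamir [6] and Woodworth and Srebro [7] show that the term $MR/n$ cannot be removed.

There is no conflict with Theorem 1. General penalties may have large subgradients that cancel at the solution. Subgradients of absolute penalties have a common sign on its support, so the gradient of the loss reveals their total size. The estimate $\hat g$ supplies this size, and the weights learn how it is shared.

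Special structures admit direct algorithms for the proximal map of the sum, for instance network flows for overlapping $\ell_\infty$ groups [8]. Theorem 1 needs no structure beyond sign symmetry. All work outside the proximal maps and the gradient is done separately in each coordinate.

Several ingredients come from elsewhere:

- Coordinatewise averaging of projections, with fixed weights, appears in component averaging [9]. Definition 1 is an instance of the proximal compositions of Combettes [10].
- Proposition 3 adapts the variance bound for exponential weights of Cesa-Bianchi, Mansour and Stoltz [11].
- Step sizes that grow with past gains or with the distance traveled are used in parameter-free learning [12, 13].
- Using dual weights as a primal metric is related to Sherman's area-convex regularizer [14].
- The acceleration scheme is that of Auslender and Teboulle [15], and Theorem 2 adapts the alternating chains of [6, 7].

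Our contribution is the coupling in Propositions 3 and 4 and the rate that follows from it.

The result has limits. The graph-guided fused lasso, the second example in [1], is not absolute and is not covered. We assume exact proximal maps and real arithmetic, including exponentials and square roots. The constants were chosen to keep the proof short, and we report no experiments.

## 6 Packing and Covering

Let $A\in\mathbb R_+^{K\times d}$ have $m$ nonzero entries and no zero row or column. After scaling, a packing program and its covering dual take the form

$$\mathrm{OPT}=\max\{\mathbf 1^\top x:Ax\le\mathbf 1,\ x\ge0\}=\min\{\mathbf 1^\top\theta:A^\top\theta\ge\mathbf 1,\ \theta\ge0\}. \tag{7}$$

An algorithm is *width-independent* if its cost depends at most polylogarithmically on the magnitudes of the data. Luby and Nisan [16] gave such an algorithm with $\tilde O(\delta^{-4})$ parallel steps for relative accuracy $\delta$. This was improved to $\tilde O(\delta^{-3})$ by Allen-Zhu and Orecchia [17], and to $\tilde O(\delta^{-2})$ by Mahoney, Rao, Wang and Zhang [18].

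Dependence $1/\delta$ has been achieved by sequential randomized methods [19, 20], and by parallel methods whose step count is proportional to a width parameter [21]. Applying Theorem 1 to Example 2 achieves it in parallel, deterministically, and without the width. (Proof in Appendix F)

**Corollary 1.** *Let $0<\delta<1/2$, and let $\Delta$ be the largest number of nonzeros in a column of $A$. Feasible solutions of both programs in (7), with*

$$\mathbf 1^\top x\ge(1-\delta)\,\mathrm{OPT},\qquad \mathbf 1^\top\theta\le(1+\delta)\,\mathrm{OPT},$$

*can be computed deterministically in*

$$O\big(\delta^{-1}\log(2\Delta)\log(m/\delta)\big)$$

*steps. Each step has arithmetic work $O(m\log(m/\delta))$ and depth $O(\log(m/\delta))$.*

## 7 Conclusions

For penalties that ignore signs, the error of the proximal average can be removed by changing its weights. Learning them replaces the global Lipschitz constants by a quantity measured at the solution. This gives an optimal rate up to logarithms, and a width-independent accelerated parallel algorithm for packing and covering.

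Two questions remain. We do not know whether the same rate is possible with only scalar step sizes in the proximal maps. We also do not know whether it extends to mixed packing–covering problems, where the loss no longer reveals the size of the multipliers.

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For i), the point $x$ lies in the convex hull of the sign changes of $x'$.

For ii), apply the subgradient inequality to $x$ with its $i$-th sign reversed. This gives $f(x)\ge f(x)-2y_ix_i$.

For iii), project $p_i$ onto the segment between $0$ and $z_i$. This does not increase $|p_i|$, so it does not increase $f$. If $p_i$ moves, the quadratic term strictly decreases. $\square$

*Proof of Proposition 2.* When $\sum_k\pi_kp_k=x$, each coordinate satisfies

$$\sum_k\pi_k(p_k-x)^2+(x-z)^2=\sum_k\pi_k(p_k-z)^2 .$$

The proximal problem for $\mathsf A^h_\pi$ therefore separates into the strongly convex problems defining $\mathsf P_{f_k}^{\pi_kh}(z)$. Its solution is their weighted average.

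Taking $p_k=x_{S_k}$ shows that $\mathsf A_\pi^h\le\bar f$. For equality at $x$, choose $y_k\in\partial f_k(x)$. We may assume that the $y_{ki}$ have a common sign for each $i$. For $x_i\ne0$ this is Proposition 1 ii), and for $x_i=0$ symmetry allows us to reverse the sign of $y_{ki}$.

Hence $y_k=\pi_ky$ for $y=\sum_ky_k$ and suitable weights $\pi$. Every admissible tuple then satisfies

$$\sum_kf_k(p_k)\ge\bar f(x)+\Big\langle y,\sum_k\pi_k(p_k-x)\Big\rangle=\bar f(x).\qquad\square$$

## B Proof of Proposition 3

Fix a coordinate. By Proposition 1 iii), all $p_{k,t}$ lie between $0$ and $q_t$. In particular $|x_t|\le a_t$. At a growth time we have $p_{k,t}=\zeta_{k,t}=0$ and $x_t=z_t$.

Put $r_{k,t}=|\bar p_t|-|p_{k,t}|$ and $v_t=V_t-V_{t-1}$. Since the outputs have a common sign,

$$\sum_k\pi_{k,t}r_{k,t}=0,\qquad\sum_k\pi_{k,t}r_{k,t}^2=v_t,\qquad|r_{k,t}|\le a_t .$$

Define

$$W_{k,t}=\sum_{\tau\le t}\tau\,r_{k,\tau},\qquad \eta_t=\frac1{t\sqrt{a_t^2+V_{t-1}}}.$$

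The sequence $\eta_t$ is nonincreasing, and $\pi_{k,t}\propto\exp(\eta_tW_{k,t-1})$.

Let $\Phi_\eta(W)=\eta^{-1}\ln\big(\operatorname{mean}_k\exp(\eta W_k)\big)$. By Jensen's inequality it is nondecreasing in $\eta$. We have $|\eta_t\,t\,r_{k,t}|\le1$, and $\exp(y)\le1+y+y^2$ for $|y|\le1$. Therefore

$$\Phi_{\eta_t}(W_t)-\Phi_{\eta_t}(W_{t-1})=\frac1{\eta_t}\ln\sum_k\pi_{k,t}\exp(\eta_t\,t\,r_{k,t})\le\frac{t\,v_t}{\sqrt{a_t^2+V_{t-1}}}.$$

Since $v_t\le a_t^2$, the last expression is at most $2T(\sqrt{V_t}-\sqrt{V_{t-1}})$. Summing, and using $\max_kW_k\le\Phi_\eta(W)+\eta^{-1}\ln\Delta$, gives

$$\max_kW_{k,T}\le T\big(\sigma_T\ln\Delta+2\sqrt{V_T}\big).$$

We have $x_t=\bar p_t$ except at growth times. Those times have distinct levels, so their scales sum to at most $2a_T$. Consequently

$$\Gamma_T|\bar x_T|-\min_kU_{k,T}\le\max_kW_{k,T}+2Ta_T\le T\sigma_T(\ln\Delta+2\sqrt2)\le\lambda T\sigma_T .$$

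The positive part of the left side is $\Gamma_T|\bar x_T-\hat x_T|$. $\square$

## C Proof of Proposition 4

Fix a coordinate, keep the notation $v_t$, and write $J'=J+2$ and $H_0=H(0)$. The sequence $H_t$ is nonincreasing.

**One step.** At every time,

$$t\,g_t(x_t-u)+t\sum_k\zeta_{k,t}(p_{k,t}-u)=-H_ts_t(x_t-u)-H_tv_t. \tag{8}$$

To see this, note that $t\,g_t=H_t(x_{t-1}-z_t)$. At a growth time, (8) follows from $x_t=z_t$ and $\zeta_{k,t}=v_t=0$. At any other time it follows from

$$\sum_k\pi_{k,t}(z_t-p_{k,t})(p_{k,t}-u)=(z_t-x_t)(x_t-u)-v_t .$$

Now use $-2s_tx_t=x_{t-1}^2-x_t^2-s_t^2$, the bound $L\le H_t/4$, and summation by parts with $x_0=0$. The sum in the proposition is at most

$$u\sum_{t\le T}H_ts_t-D-\sum_{t\le T}H_tv_t, \tag{9}$$

where

$$D=\frac12\sum_{t\le T}(H_{t-1}-H_t)x_{t-1}^2+\frac12H_Tx_T^2+\frac14\sum_{t\le T}H_ts_t^2 .$$

Every term of $D$ is nonnegative.

**The linear term.** The times spent at level $j$ form an interval, over which the sum of the $s_t$ has absolute value at most $2a(j)$. Since $j_{T-1}\le J$, at most $J'$ levels occur. Their scales sum to at most $2a_T$, and $a(j)H(j)\le b+J'c\,a(j)$. Thus

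$$\Big|\sum_{t\le T}H_ts_t\Big|\le2J'b+4J'c\,a_T. \tag{10}$$

As $4J'|u|a_T\le192J'^2u^2+a_T^2/48$, we obtain

$$u\sum_{t\le T}H_ts_t\le192\,e(J'|u|)+\frac{e(a_T)}{48}. \tag{11}$$

**The gain from growth.** We claim that

$$D\ge\frac{e(a_T)-e(a_0)}{24}. \tag{12}$$

This is clear if the coordinate has not grown. Otherwise let $\tau\le T$ be its last growth time, and put

$$h=\frac b{a_T}+c=\frac{e(a_T)}{a_T^2}\le H_\tau=H_T .$$

Level $j_\tau-1$ failed the test in line 4. Its step size is no larger than that of level $j_\tau$, so the failed trial point lies between $x_{\tau-1}$ and $x_\tau$. Its absolute value exceeds $a_T/2$. Hence

$$|x_{\tau-1}|+|s_\tau|>a_T/2,\qquad|x_\tau|+|s_\tau|>a_T/2 .$$

If $j_\tau\le J$, then $H_{\tau-1}-H_\tau\ge H(j_\tau-1)-H(j_\tau)=h$. This gives $D\ge h(x_{\tau-1}^2/2+s_\tau^2/4)$.

If $j_\tau>J$, then $\tau=T$. This gives $D\ge h(x_\tau^2/2+s_\tau^2/4)$.

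In both cases, $x^2/2+s^2/4\ge(|x|+|s|)^2/6$ implies $D\ge ha_T^2/24$. This proves (12).

**Conclusion.** Insert (11) and (12) into (9). It remains to observe that $H_t\ge b/a_T+c$ for $t\le T$ and $\sigma_T\ge a_T$, so

$$\frac{e(a_T)}{48}+\sum_{t\le T}H_tv_t\ge\frac1{48}\Big(\frac b{a_T}+c\Big)\sigma_T^2\ge\frac{e(\sigma_T)}{48}.\qquad\square$$

## D Proof of Theorem 1

Write $g^*=\nabla\ell(x^*)$. Since $-g^*\in\partial\bar f(x^*)$, the standard inequality for smooth convex functions gives

$$F(x)-F^*\ge\ell(x)-\ell(x^*)-\langle g^*,x-x^*\rangle\ge\frac{\|\nabla\ell(x)-g^*\|^2}{2L}. \tag{13}$$

Define

$$E(N)=\frac{768\,Q\Lambda}N+\frac{10^7Q^2LR^2+\epsilon}{N^2}.$$

For $N\le n$ we have $N^2E(N)\le10^{11}\lambda^2(J+2)^2n(\Lambda+LR^2+\epsilon)$. Condition (6), with $C$ large enough, therefore ensures

$$75\,N^2E(N)\le2^J\epsilon/d\qquad(N\le n). \tag{14}$$

**Claim.** *If an epoch of length $N\le n$ starts with $\rho=\|\hat g-g^*\|$ satisfying $\rho^2\le16L\,E(N)$, then $F(\hat x_N)-F^*\le2E(N)$.*

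The claim implies the theorem. Its hypothesis holds for $N=1$, because then $\rho\le LR$. Its conclusion and (13) show that the next epoch starts with $\rho^2\le4L\,E(N)\le16L\,E(2N)$. By induction the final error is at most $2E(n)$.

To prove the claim, fix $1\le T\le N$ such that $j_{T-1}\le J$ in every coordinate. Let

$$Z=\sum_ie_i(\sigma_{T,i}),\qquad G=F(\hat x_T)-F^*\ge0 .$$

**The loss.** Let $y_t$ be the point at which $g_t$ is evaluated. Then $\bar x_t-y_t=t\,s_t/\Gamma_t$ and $t^2\le2\Gamma_t$. Smoothness, followed by convexity, gives

$$\begin{aligned}\Gamma_t\ell(\bar x_t)&\le\Gamma_t\big[\ell(y_t)+\langle g_t,\bar x_t-y_t\rangle\big]+L\|s_t\|^2\\&\le\Gamma_{t-1}\ell(\bar x_{t-1})+t\,\ell(x^*)+t\langle g_t,x_t-x^*\rangle+L\|s_t\|^2 .\end{aligned}$$

**The penalties.** On $S_k$ we have $|\hat x_T|\le U_{k,T}/\Gamma_T$. Proposition 1 i), Jensen's inequality and the subgradient inequality give

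$$\Gamma_Tf_k(\hat x_T)\le\sum_{t\le T}t\,f_k(p_{k,t})\le\Gamma_Tf_k(x^*)+\sum_{t\le T}t\,\langle\zeta_{k,t},p_{k,t}-x^*_{S_k}\rangle .$$

In particular $G$ is finite.

Add these inequalities for the loss and the penalties, and apply Proposition 4 with $u=x_i^*$ in each coordinate. By (4), $\langle|\hat g|,|x^*|\rangle\le\Lambda+\rho R$. We obtain

$$\Gamma_T\big[\ell(\bar x_T)+\bar f(\hat x_T)-F^*\big]\le192\big[QN(\Lambda+\rho R)+Q^2LR^2\big]+\frac\epsilon{24}-\frac Z{48}. \tag{15}$$

**The final shrinkage.** Let $w=|\bar x_T-\hat x_T|$. By (13), $\|\nabla\ell(\hat x_T)-\hat g\|\le\sqrt{2LG}+\rho$. Hence

$$\begin{aligned}\ell(\hat x_T)-\ell(\bar x_T)&\le\langle\nabla\ell(\hat x_T),\hat x_T-\bar x_T\rangle\\&\le\langle|\hat g|,w\rangle+(\sqrt{2LG}+\rho)\|w\|\\&\le\langle|\hat g|,w\rangle+33L\|w\|^2+\frac G2+\frac{\rho^2}{128L}.\end{aligned}$$

Proposition 3 gives

$$\Gamma_T\big(\langle|\hat g|,w\rangle+33L\|w\|^2\big)\le\sum_i\big(\lambda N|\hat g_i|\sigma_{T,i}+66\lambda^2L\sigma_{T,i}^2\big)\le\frac Z{100}.$$

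Combine these bounds with (15), and use

$$192\,QN\rho R\le\frac{N^2\rho^2}{256L}+64\cdot192^2\,Q^2LR^2 .$$

Since $\Gamma_T\le\Gamma_N$ and $N^2\le2\Gamma_N$, the result is

$$\frac{\Gamma_TG}2+\frac Z{100}\le\frac{\Gamma_N\rho^2}{64L}+\frac{N^2E(N)}4\le\frac34\,\Gamma_NE(N). \tag{16}$$

**No level exceeds $J$.** Suppose that one does, and let $T$ be the first such time. Then (16) applies and gives $Z\le75N^2E(N)$. But the offending coordinate contributes at least

$$e(2^{J+1}a_0)\ge2^{J+1}\epsilon/d$$

to $Z$, which contradicts (14).

Thus (16) also applies at $T=N$, where it gives $G\le\frac32E(N)$. $\square$

## E Proof of Theorem 2

Let $N=n+1$ and $\tau=1/(48N^2)$. Choose $d\ge2N^2/\tau^2$ divisible by $2N$. Write $\langle x,y\rangle_d=x^\top y/d$, and let $\|\cdot\|_d$ be the associated norm.

**The instance.** Divide the coordinates into $N$ equal blocks, and each block into pairs. The vector $\xi_j$ vanishes outside block $j$. On each pair in that block it equals $(1,-1)$ or $(-1,1)$, independently and uniformly.

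For $0\le j\le N$, put $Y_j=\xi_1+\dots+\xi_j$ and

$$\phi_j(x)=\tfrac12\big\langle\mathbf 1+(-1)^jY_j,\ |x|\big\rangle_d+(N+1-j)\,\tau\|x\|_d .$$

Each $\phi_j$ is an absolute norm. Set

$$f_1=\max_{j\text{ odd}}\phi_j,\qquad f_2=\max_{j\text{ even}}\phi_j,\qquad f_3(x)=\frac{\|x\|_d^2}{8N},\qquad\ell(x)=-\langle\mathbf 1,x\rangle_d .$$

For $1\le j\le N$, the inequality $f_1+f_2\ge\phi_{j-1}+\phi_j$ gives

$$F(x)\ge\tfrac12(-1)^j\langle\xi_j,|x|\rangle_d+\tau\|x\|_d+\frac{\|x\|_d^2}{8N}. \tag{17}$$

Averaging over $j$ yields $F(x)\ge-\|x\|_d/(2N)+\|x\|_d^2/(8N)$. Since $F^*\le F(0)=0$, we get $\Lambda\le\|x^*\|_d\le4$.

The point $u=\mathbf 1+\sum_j(-1)^{j+1}\xi_j$ is nonnegative, with $\langle\mathbf 1,u\rangle_d=1$ and $\|u\|_d^2=2$. Moreover $\langle Y_j,u\rangle_d$ equals $1/N$ for odd $j$ and $0$ for even $j$. Therefore

$$F^*\le F(u)\le-\frac1{2N}+4\sqrt2\,N\tau+\frac1{4N}\le-\frac1{8N}.$$

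**What the method learns.** For fixed $x$ and $j>j'$, the variable $\langle Y_j-Y_{j'},|x|\rangle_d$ has mean zero and variance at most $\|x\|_d^2/d$. By Chebyshev's inequality,

$$|\langle Y_j-Y_{j'},|x|\rangle_d|\le\tau\|x\|_d \tag{18}$$

fails with probability at most $1/(\tau^2d)$.

Fix the method's random bits. Consider a modified run in which round $t$ is answered using only the pieces $\phi_j$ with $j\le t$ in $f_1$ and $f_2$.

For either penalty, let $j'\in\{t-1,t\}$ be its last retained index, and let $p$ be the returned point. By induction, the request depends only on $\xi_1,\dots,\xi_{t-1}$. Hence $p$ depends only on $\xi_1,\dots,\xi_{j'}$, and the probability bound for (18) applies to it.

If (18) holds at $p$ for every omitted index $j$ of that penalty, then $\phi_j(p)\le\phi_{j'}(p)$ for all those indices. The full penalty then agrees with the truncated one at $p$ and dominates it everywhere. So $p$ is also its proximal point, with the same value.

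The output $\hat x$ of the modified run is independent of $\xi_N$. If (18) holds at $\hat x$ with $(j',j)=(N-1,N)$, then (17) gives $F(\hat x)\ge0$.

We have used (18) at most $N^2$ times, so all these inequalities hold with probability at least $1/2$. On that event the actual and modified runs coincide, and the error is at least $1/(8N)$. $\square$

## F Proof of Corollary 1

Use the penalties of Example 2 and the loss $\ell(x)=-\mathbf 1^\top x$. An optimal packing solution minimizes (1), with $\Lambda=\mathrm{OPT}$ and $R\le\mathrm{OPT}$. The number $\nu=\max_i(\max_kA_{ki})^{-1}$ satisfies $\nu\le\mathrm{OPT}\le d\nu$.

Take

$$J=\lceil C_2\log(m/\delta)\rceil,\qquad\epsilon=\nu,\qquad L=2^{-J}/\nu,$$

and let $n$ be the least power of two above $C_1Q/\delta$. Here $C_1$ is a large absolute constant, and $C_2$ is large in terms of $C_1$. Any positive $L$ is valid for a linear loss.

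Since $2^J\ge d$, we have $LR^2\le\mathrm{OPT}$ and $(\Lambda+LR^2)/\epsilon\le2d$. Also $\log n=O(\log(m/\delta)+\log J)$, so (6) holds.

**Packing.** Theorem 1 gives $F(\hat x)\le-(1-\delta)\mathrm{OPT}$. Thus $|\hat x|$ is feasible and has the required value.

**Covering.** Consider the last epoch, where $b=\kappa n$. Put

$$\theta_{k,t}=\langle\zeta_{k,t},p_{k,t}\rangle,\qquad\bar\theta_k=\frac1{\Gamma_n}\sum_{t\le n}t\,\theta_{k,t}.$$

The vector $\zeta_{k,t}$ is normal to the $k$-th constraint set at $p_{k,t}$. Hence $\theta_{k,t}$ is the support function of that set at $\zeta_{k,t}$, namely $\max_{i\in S_k}|\zeta_{k,t,i}|/A_{ki}$.

In each coordinate, comparing the coefficients of $u$ in (8) gives

$$t\Big(-1+\sum_k\zeta_{k,t}\Big)=-H_ts_t .$$

Appendix D showed that $a_n\le2^Ja_0$. Since $a_0\le\nu/(db)$, it follows that $c\,a_n\le\kappa/(dn)\le b$. By (10),

$$(A^\top\bar\theta)_i\ge\frac1{\Gamma_n}\sum_{t\le n}t\sum_k\zeta_{k,t,i}\ge1-\frac{6Qn}{\Gamma_n}\ge1-\frac{12Q}n .$$

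To bound the cost, let $Z=\sum_ie_i(\sigma_{n,i})$. Proposition 4 with $u=0$ and Proposition 3 give, respectively,

$$\Gamma_n(\mathbf 1^\top\bar\theta-\mathbf 1^\top\bar x_n)\le\frac\nu{24}-\frac Z{48},\qquad\Gamma_n\,\mathbf 1^\top(\bar x_n-\hat x_n)\le\frac Z{100}.$$

Adding them yields $\mathbf 1^\top\bar\theta\le\mathbf 1^\top\hat x_n+\nu/(24\Gamma_n)\le(1+1/n)\mathrm{OPT}$. Therefore $\theta=\bar\theta/(1-12Q/n)$ is feasible and has value at most $(1+\delta)\mathrm{OPT}$.

**Cost.** The level search takes $O(J)$ operations per coordinate. The proximal maps are computed by parallel sorting and prefix sums, with total work $O(m\log(2m))$ and depth $O(\log(2m))$. All remaining operations are entrywise, or are sums and minima over rows and columns. $\square$
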